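# On the Price of Point-Wise Search in Lipschitz Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pareto set can be approximated set-wise, by keeping a population of candidates, or point-wise, by producing one point at a time. We compare the two approaches on Lipschitz problems with $m$ objectives and $n\ge m$ variables. The task is to produce an $\varepsilon$-approximation containing no $\varepsilon$-dominated point, and its worst-case cost with unrestricted memory is of order $\varepsilon^{-n}$ evaluations. We call an algorithm point-wise if it cannot read its outputs back and retains only polylogarithmically many bits between them. Up to logarithmic factors, we prove the following. For $m\le3$, a deterministic point-wise algorithm matches the set-wise cost. For $m\ge4$, the optimal point-wise cost, with or without randomization, lies between $\varepsilon^{-n-\lfloor(\sqrt m-1)^2\rfloor}$ and $\varepsilon^{-n-(\sqrt m-1)^2}$. For $m\ge6$, matching the set-wise cost requires $\varepsilon^{-(m-5)}$ bits of memory.

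**Keywords:** Global and Lipschitz optimization · Many-objective optimization · Scalarization · Memory and query complexity

## 1 Introduction

Lipschitz global methods, such as the Pijavskiĭ-Shubert algorithm [15,16], approximate the optimum of a function with guaranteed precision. With several objectives the target is a whole set, and there are two ways of approaching it:

1. *point-wise*, by converging to one optimum, reporting it and moving on, as in a sequence of scalarizations, or
2. *set-wise*, by refining many candidates together, as in evolutionary methods.

Lovison and Hartikainen [11] argue that the set-wise approach is the better one, and they design their multiobjective Pijavskiĭ-Shubert method (mPS) accordingly. They state this as a belief. To turn it into a theorem one has to account for every point-wise scheme, however cleverly it chooses its subproblems.

We recall two lines of earlier work. The first studies worst-case optimal Lipschitz multiobjective methods without restrictions on memory, and finds that they amount to coverings of the domain [18]. The second compares specific algorithms on pseudo-Boolean benchmarks. Giel and Lehre [5] prove an exponential gap between a population-based algorithm and several single-individual ones, and Zheng [17] compares evolutionary methods with two scalarization schemes. These comparisons leave open what the best point-wise algorithm can do. Lower bounds for all algorithms with limited memory are known in other settings, such as scalar convex optimization [13] and batched Lipschitz bandits [12].

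In this paper we distinguish the two approaches by the number of bits carried from one output to the next. Outputs are final: they cannot be read back or filtered afterwards. Fix $n\ge m$. Set-wise methods then need order $\varepsilon^{-n}$ evaluations in the worst case. Let $n+\kappa$ be the optimal exponent for algorithms that carry polylogarithmically many bits. We prove that

$$\kappa=0\quad(m\le3),\qquad \lfloor(\sqrt m-1)^2\rfloor\le\kappa\le(\sqrt m-1)^2\quad(m\ge4).$$

Thus, in the worst case, the belief of [11] is correct exactly from four objectives on. This is also where "many-objective" optimization is customarily said to begin. The exponent is determined for $m\le3$ and for every square $m$. For the other $m$ we determine its integer part. We also show that, for $m\ge6$, an algorithm with the set-wise cost must store about $\varepsilon^{-(m-5)}$ bits, while an archive of the whole front takes about $\varepsilon^{-(m-1)}$.

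The upper bound builds on multidimensional divide-and-conquer [3] and on backtracking over dyadic boxes, as used for database joins in [1]. Its new ingredients are the splitting rule and the count in Section 4.2. The lower bounds use the time-space method of Borodin and Cook [4] (see also [2]), together with projection inequalities as in communication lower bounds [7,8].

## 2 Set-Wise and Point-Wise Algorithms

Let $W=[0,1]^n$, with the maximum norm. Let $\mathcal F$ be the class of maps $f:W\to[-1,1]^m$ with $1$-Lipschitz components, all to be maximized. Inequalities between vectors, strict or not, hold in every component, and $\mathbf 1=(1,\dots,1)$. Throughout, $n\ge m$ and $0<\varepsilon<1/2$. Implied constants depend only on $n$ and $m$.

– A finite set $X\subset W$ is an *$\varepsilon$-solution* if

$$\text{for every }x\in W\text{ there is }\hat x\in X\text{ with }f(\hat x)\ge f(x)-\varepsilon\mathbf 1,\tag{1}$$

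$$\text{no }x\in W\text{ and }\hat x\in X\text{ satisfy }f(x)>f(\hat x)+\varepsilon\mathbf 1.\tag{2}$$

Condition (1) is the additive form of the approximate Pareto sets of [14]. Condition (2) excludes outputs that are clearly dominated.

– An *algorithm with $S$ bits*, $S\ge1$, works in rounds. A round starts from a state in $\{0,1\}^S$, the first state being fixed. It evaluates $f$ at adaptively chosen points, using unlimited memory and computation. It ends by halting, or by emitting one point and passing a state to the next round. Nothing else is passed on.

– A *randomized* algorithm is a probability distribution over such algorithms, so its random seed is free of charge. It has *cost* at most $T$ if, for every $f\in\mathcal F$, with probability at least $2/3$ it halts within $T$ evaluations having emitted an $\varepsilon$-solution.

– A family of algorithms indexed by $\varepsilon$ is *point-wise* if $S\le\log^{O(1)}(1/\varepsilon)$.

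The last definition covers any succession of scalar problems, solved by any method, in which the next problem is chosen from a short summary of the past. A population of $\mu$ individuals, stored to a precision polynomial in $\varepsilon$, takes $O(\mu\log(1/\varepsilon))$ bits.

A finite set within Hausdorff distance $\varepsilon$ of the Pareto set is an $\varepsilon$-solution. So is one whose image is within Hausdorff distance $\varepsilon$ of the Pareto front. Our lower bounds therefore apply to those tasks too.[^1]

[^1]: The discarding test of mPS yields an $O(\varepsilon)$-solution once its cells have diameter $\varepsilon$. The Hausdorff convergence stated in [11, Theorem 1] needs further hypotheses: for $f(x)=(x,0)$ with both Lipschitz bounds equal to $1$, no cell is ever discarded. We do not use that theorem.

We first discretize the problem. Let $h$ be the power of two with $\varepsilon/6<h\le\varepsilon/3$, and let $G$ be the set of centers of the dyadic cubes of side $h$ in $W$. Put

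$$N=4/h=2^L,\qquad \Lambda=\{0,\dots,N-1\}^m,\qquad a(x)=\big\lfloor (f(x)+\mathbf 1)/h\big\rfloor,\qquad A=a(G).$$

We call $a(x)$ the *label* of $x$. Both $a(x)$ and $a(x)+\mathbf 1$ lie in $\Lambda$.

**Proposition 1.** *The set*

$$X_h=\{g\in G:\ \text{no }p\in A\text{ satisfies }p>a(g)+\mathbf 1\}$$

*is an $\varepsilon$-solution, and every Pareto optimum is within $h/2$ of it. It can be emitted with $O(\varepsilon^{-n})$ evaluations and $O(\varepsilon^{-(m-1)}\log(1/\varepsilon))$ bits.*

*Proof.* Let $x^\star$ be Pareto optimal and let $g\in G$ be within $h/2$ of it. If $a(g')>a(g)+\mathbf 1$, then $f(g')>f(g)+h\mathbf 1\ge f(x^\star)$, which is impossible. Hence $g\in X_h$. Every point is weakly dominated by a Pareto optimum, so (1) holds.

Suppose that $g\in G$ and $f(x)>f(g)+\varepsilon\mathbf 1$. A point $g'\in G$ nearest to $x$ has $f(g')>f(g)+2h\mathbf 1$, so $g\notin X_h$. This proves (2).

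Two passes over $G$ suffice. The first records, for each value of the first $m-1$ coordinates of a label, the largest last coordinate that occurs. The second emits $X_h$. □

## 3 A Point-Wise Branch and Bound

We now emit $X_h$ without storing the front. The algorithm subdivides the objective space, and it explores the decision space only through the following Lipschitz search.

For a product $B$ of integer intervals, $\mathrm{Search}(B)$ runs depth first through the dyadic cubes of $W$ and evaluates $f$ at their centers. A cube with side $r>h$ and center $x$ is split only if $\operatorname{dist}(a(x),B)\le r/h$. The labels of the points of $G$ in that cube are within $r/h$ of $a(x)$. Hence the search meets every $g\in G$ with $a(g)\in B$. It uses $O(L)$ bits.

We need some terminology.

– A *dyadic interval of depth* $t\in\{0,\dots,L\}$ is a set $\{i2^{L-t},\dots,(i+1)2^{L-t}-1\}$ with $0\le i<2^t$. These intervals form a binary tree.

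– A *box* $Q=Q_1\times\dots\times Q_m\subseteq\Lambda$ is a product of dyadic intervals, its *sides*. Its *shape* $u(Q)$ is the vector of their depths. The *weight* of a shape $u$ is $|u|=\sum_i u_i$. For $v\le u(Q)$, we write $Q[v]$ for the box of shape $v$ containing $Q$.

– For a dyadic interval $I$, let $\mathcal R(I)$ consist of the right siblings of the left children that contain $I$, possibly $I$ itself. These intervals partition the integers of $\{0,\dots,N-1\}$ to the right of $I$. Put $\mathcal P(I)=\mathcal R(I)\cup\{I\}$ if $I$ has more than one element, and $\mathcal P(I)=\mathcal R(I)$ otherwise. The depths in $\mathcal P(I)$ do not increase from left to right.

– A box $B$ is *live at* $Q$ if $B_i\in\mathcal P(Q_i)$ for all $i$ and $B\cap A\neq\emptyset$. If $B$ has shape $v$, then $v\le u(Q)$ and

$$\text{each side of }B\text{ is the corresponding side of }Q[v]\text{ or its sibling.}\tag{3}$$

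– A live box is *extreme* if its shape is minimal, in the componentwise order, among the shapes of the boxes live at $Q$.

Let $Q'$ be a half of $Q$ in direction $j$. The set $\mathcal P(Q'_j)$ consists of $\mathcal R(Q_j)$ and at most two halves of $Q_j$. Therefore

$$\text{a box live at }Q'\text{ is live at }Q\text{, or is a half of a box live at }Q.\tag{4}$$

The direction in which $Q$ is halved is decided by an extreme live box, the *pivot*.

– For $m\ge4$, the pivot is a live box of least weight.

– For $m\le3$, write $u\to v$, and call $u$ a *predecessor* of $v$, if $v_i>u_i$ for at most one index $i$. Among the shapes of the extreme boxes, take one with the most predecessors among these shapes. The pivot is an extreme box of that shape.

**Algorithm 1.** Call $\mathrm{Visit}(\Lambda)$, whose only live box is $\Lambda$.

```
Visit(Q), given the list of boxes live at Q:
1: if the list is empty then
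2:     emit every g in G with a(g)+1 in Q, using Search(Q-1)
3: else if some live box B has B_j ≠ Q_j for all j then
4:     discard Q
5: else
6:     choose the pivot B and an index j with B_j = Q_j
7:     for each half Q' of Q in direction j do
8:         keep the live boxes whose j-th side is not Q_j
9:         halve the other live boxes in direction j; keep the halves
           whose j-th side is in P(Q'_j) and in which Search finds a label
10:        Visit(Q') with the boxes kept
```

The boxes $Q$ that are visited are the *nodes* of a binary tree.

## 4 Complexity of the Algorithm

### 4.1 Correctness and Memory

**Proposition 2.** *Algorithm 1 emits $X_h$, and it uses $O(L^{m+1})$ bits at all times.*

*Proof.* At line 6 we have $Q_j\in\mathcal P(Q_j)$, so $Q_j$ can be halved. The tree thus has depth at most $mL$, and its leaves partition $\Lambda$. By (4), lines 8 and 9 compute the live boxes correctly.

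If $y\in Q$, $p\in A$ and $p>y$, then $p$ lies in a box live at $Q$. So at line 2 no point of $Q$ is strictly dominated by a point of $A$. At line 4, any point of $A\cap B$ strictly dominates all of $Q$. Hence exactly $X_h$ is emitted.

Each node on the recursion stack needs $O(L)$ bits for $Q$, and a table of at most $(L+1)^m$ bits for its live boxes. □

### 4.2 How Often a Box Is Live

The algorithm forgets what it has found, so it searches the same region many times. To bound these repetitions, call a box $C$ of shape $v$ *critical* if $C=Q[v]$ for some node $Q$ that has an extreme box of shape $v$. Any one side of a critical box is nearly determined by the others.

**Proposition 3.** *Fix a shape $v$ and an index $j$. At most $2^m$ critical boxes of shape $v$ have the same prescribed sides in all directions $i\ne j$.*

*Proof.* Let $C=Q[v]$, and let $B$ be an extreme box of shape $v$ at $Q$. By (3), the prescribed sides leave at most $2^{m-1}$ choices for $(B_i)_{i\ne j}$. Each choice determines

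$$\mu=\max\{p_j:\ p\in A,\ p_i\in B_i\text{ for all }i\neq j\}.$$

Since $B$ is live, $\mu$ lies in an interval $I\in\mathcal P(Q_j)$ which equals $B_j$ or lies to its right. In particular, $I$ has depth at most $v_j$. Replacing $B_j$ by $I$ gives a live box, so the depth is exactly $v_j$, because $B$ is extreme. By (3), $C_j$ is either the interval of depth $v_j$ containing $\mu$ or its sibling. □

Put $\bar\kappa=0$ for $m\le3$, and $\bar\kappa=(\sqrt m-1)^2$ for $m\ge4$.

**Proposition 4.** *Every box is live at no more than $L^{O(1)}N^{\bar\kappa}$ nodes.*

*Proof.* Fix a box $B$ of shape $u$. Let $Q$ be a node at which it is live, and put $U=u(Q)$. By (3), there are at most $2^m$ possibilities for $Q[u]$.

For each $j$, let $Q^j$ be the last proper ancestor of $Q$ that was halved in direction $j$, or the root if there is none. Let $v^j$ be the shape of its pivot. Then $v^j\le U$ and $v^j_j\ge U_j-1$, and the box $Q[v^j]=Q^j[v^j]$ is critical. The componentwise maximum

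$$V=\max(u,v^1,\dots,v^m)$$

satisfies $U-\mathbf 1\le V\le U$. So $Q[V]$ and $U$ leave at most $2^m$ possibilities for $Q$. By (4), $B$ is contained in a box live at $Q^j$, and therefore

$$Q^j\text{ has an extreme box of some shape }u^j\le u.\tag{5}$$

There are $(L+1)^m$ shapes. Fixing a bounded number of them costs a factor $L^{O(1)}$ in the count. We fix $U$, $Q[u]$ and all the $v^j$ and $u^j$, and we count the possibilities for $Q[V]$.

*Case $m\le3$.* Any two shapes are joined by an arrow in at least one direction, since otherwise $m\ge2+2$. We claim that there is an extreme shape $\tilde v^j$ at $Q^j$ with

$$u^j\to\tilde v^j\to v^j.$$

This is Landau's argument for kings in tournaments [9]. If there were no such shape, every extreme predecessor of $v^j$ would be a predecessor of $u^j$. Moreover, $u^j$ would be a predecessor of itself but not of $v^j$. This contradicts the choice of the pivot.

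Fix the shapes $\tilde v^j$ as well. The box $Q[u]$ determines $Q[u^j]$, and hence all sides of the critical box $Q[\tilde v^j]$ except at most one. By Proposition 3, there are at most $2^m$ choices for $Q[\tilde v^j]$. In the same way, there are then at most $2^m$ choices for $Q[v^j]$. The boxes $Q[u],Q[v^1],\dots,Q[v^m]$ determine $Q[V]$, which therefore has $O(1)$ possibilities.

*Case $m\ge4$.* Put $w=|u|$. By (5) and the pivot rule, $|v^j|\le w$ for all $j$. If $w=0$, then $V=0$ and we are done. Assume that $w>0$.

We reveal $Q[V]$ in steps, starting from the shape $c=u$. Suppose that $Q[c]$ is known and $c\ne V$. Choose an index $j$ that maximizes $V_j-c_j$, and call this maximum $\rho$. Choose $v\in\{v^1,\dots,v^m\}$ with $v_j=V_j$, and put $c'=\max(c,v)$.

The sides of $Q[c']$ in the directions $i\ne j$ can be chosen in $2^{|c'|-|c|-\rho}$ ways. They determine the corresponding sides of the critical box $Q[v]$. Since $c'_j=v_j$, Proposition 3 leaves at most $2^m$ choices for the remaining side. We continue with $c'$ in place of $c$.

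The process ends after at most $m$ steps. If $\Sigma$ is the sum of the numbers $\rho$ over all steps, then $Q[V]$ has $O(2^E)$ possibilities, where

$$E=|V|-w-\Sigma.$$

At each step, for every $i$,

$$\rho\,v_i\ \ge\ (V_i-c_i)\,v_i\ \ge\ V_i\,(c_i'-c_i).$$

The second inequality is clear if $v_i\le c_i$. Otherwise, the difference of its two sides is $c_i(V_i-v_i)\ge0$. Summing over $i$ and over the steps, and using $|v|\le w$ and $V_i\le L$, we get

$$w\Sigma\ \ge\ \sum_iV_i(V_i-u_i)\ \ge\ \|V\|_2^2-Lw.$$

Finally, $|V|\le\sqrt m\,\|V\|_2$ and $\|V\|_2\le\sqrt m\,L$. Since $\sqrt m\ge2$,

$$E\le|V|-\Big(w+\frac{\|V\|_2^2}{w}\Big)+L\le(\sqrt m-2)\|V\|_2+L\le(\sqrt m-1)^2L.$$

Hence $2^E\le N^{\bar\kappa}$. □

### 4.3 The Number of Evaluations

**Theorem 1.** *Let $n\ge m$. For every $f\in\mathcal F$, Algorithm 1 emits an $\varepsilon$-solution that comes within $\varepsilon$ of every Pareto optimum. It is deterministic, uses $O(\log^{m+1}(1/\varepsilon))$ bits, and makes at most*

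$$\varepsilon^{-n-\bar\kappa}\log^{O(1)}(1/\varepsilon)$$

*evaluations, where $\bar\kappa=0$ for $m\le3$ and $\bar\kappa=(\sqrt m-1)^2$ for $m\ge4$.*

*Proof.* By Propositions 1 and 2, it remains to count the evaluations.

A box live at a node causes at most four searches at that node, all in subsets of itself. An integer vector lies in at most $(L+1)^m$ boxes, and the sets searched at line 2 are disjoint. By Proposition 4, every integer vector therefore belongs to the searched set in at most $K=L^{O(1)}N^{\bar\kappa}$ searches.

In particular, there are $O(KN^m)$ searches. Each makes one initial evaluation, and $2^n$ more for every cube that it splits. A given cube of side $r$ is split in at most

$$K(2r/h+1)^m\le3^mK(r/h)^n$$

searches, where we used $n\ge m$. There are $r^{-n}$ such cubes and fewer than $L$ values of $r$. The total is $O(KLh^{-n})$. □

## 5 Benchmarks for Lower Bounds

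We now construct finite families of test functions on which every algorithm with little memory is slow. In this section $\varepsilon$ is sufficiently small, in terms of $n$ and $m$. By averaging over the seed, it suffices to consider deterministic algorithms that succeed with probability at least $2/3$ on a random member of the family.

### 5.1 Hidden Peaks

Let $\Gamma\subset W$ be a finite set of *sites* at mutual distances at least $\delta$, where $\delta\le1$. For each $x\in W$ fix a nearest site $\pi(x)$.

**Proposition 5.** *Let $\varphi:\Gamma\to[-\frac14,\frac14]^m$ have $\frac14$-Lipschitz components, and let $0<\beta\le\delta/8$. There are maps $f_Z\in\mathcal F$, indexed by the sets $Z\subseteq\Gamma$ of marked sites, such that*

1. *$f_Z(g)=\varphi(g)+\beta\mathbf 1$ for $g\in Z$, and $f_Z(g)=\varphi(g)$ for $g\in\Gamma\setminus Z$;*
2. *$f_Z(x)\le f_Z(\pi(x))$ for all $x\in W$;*
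3. *$f_Z(x)$ depends on $Z$ only through whether $\pi(x)\in Z$.*

*Proof.* Extend each component of $\varphi$ to $W$ with the same Lipschitz constant, and truncate it to $[-\frac14,\frac14]$. Put

$$f_Z(x)=\varphi(x)-\tfrac14\operatorname{dist}(x,\Gamma)\mathbf 1+\big(\beta-\tfrac14\operatorname{dist}(x,Z)\big)_+\mathbf 1,$$

the last term being zero if $Z=\emptyset$. Then $f_Z\in\mathcal F$. The first two terms add up to at most $\varphi(\pi(x))$. The last term is nonzero only when $x$ is at distance less than $\delta/2$ from a marked site, which must then be $\pi(x)$. The three properties follow. □

**Proposition 6.** *Whatever its memory, every randomized algorithm has cost $\Omega(\varepsilon^{-n})$.*

*Proof.* This is the classical argument. Take $\varphi=0$, $\beta=2\varepsilon$, and a grid $\Gamma$ of step $16\varepsilon$. Mark one site $g$ uniformly at random. An $\varepsilon$-solution is nonempty, and by (2) all its points satisfy $\pi(\hat x)=g$. The algorithm behaves as on $f_\emptyset$ until it evaluates a point with $\pi(x)=g$. With $T$ evaluations it therefore succeeds for at most $T+1$ choices of $g$. □

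### 5.2 Peaks That Dominate Many Points

Next we let each hidden peak dominate many candidate outputs, and we expose each candidate to several peaks. Write $[D]=\{1,\dots,D\}$.

A *frame* consists of a linear map $y:\mathbb Z^D\to\mathbb Z^m$, nonempty sets $I_1,\dots,I_k$ with union $[D]$, and sets $J_1,\dots,J_k\subseteq[m]$. We require that, for all $l$ and all $z\in\mathbb Z^D$,

$$y(z)_j\ge0\ \text{ for all }j\in J_l\quad\Longleftrightarrow\quad z_i=0\ \text{ for all }i\in I_l.\tag{6}$$

Applying (6) to $-z$ shows that $y(z)$ then vanishes on $J_l$. Also, each $J_l$ is nonempty.

Put $d=\max_l|I_l|$. The frame has *exponent* $\gamma$ if every subset of $\mathbb Z^D$ with at most $t$ distinct projections onto each $I_l$ has at most $t^\gamma$ elements. Testing this on cubes gives $\gamma d\ge D$.

**Proposition 7.** *Fix a frame of exponent $\gamma$ with $D\le n$. Every randomized algorithm with $S$ bits has cost*

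$$T=\Omega\big(\varepsilon^{-(n+D-d)}/S^{\gamma-1}\big),$$

*where the constant may depend on the frame.*

*Proof.* **The family.** Extend $y$ to $\mathbb Z^n$ by ignoring the last $n-D$ coordinates. Choose $R\ge1$ with $\|y(z)\|\le R\|z\|$ for all $z$. Put

$$\delta=64R\varepsilon,\qquad\beta=4\varepsilon,\qquad M=\big\lfloor1/((2k+1)\delta)\big\rfloor.$$

The sites are $g_{l,z}=\delta(z+2lMe_1)$, for $0\le l\le k$ and $z\in[M]^n$. Define

$$\varphi(g_{0,z})=6\varepsilon\,y(z),\qquad
\varphi(g_{l,z})_j=\begin{cases}6\varepsilon\,y(z)_j-2\varepsilon,&j\in J_l,\\ 6\varepsilon RM,&j\notin J_l,\end{cases}\quad(l\ge1).$$

We have $\|\varphi\|\le8\varepsilon RM=\delta M/8$. Sites with different $l$ are at least $\delta M$ apart, and for fixed $l$ the Lipschitz constant is at most $6R\varepsilon/\delta$. So Proposition 5 applies.

A *group* is a set of all the sites $g_{l,z}$ with a given $l\ge1$ and a given projection of $z$ onto $I_l$. Each group has at least $M^{n-d}$ sites. Independently for each group, with probability $1/2$ we mark nothing, and otherwise we mark one uniformly chosen site. No other site is marked. Let $f=f_Z$.

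A vector $z\in[M]^D$ determines one group for each $l$. We call $z$ *free* if these $k$ groups are unmarked. A point $x$ *names* $z$ if $\pi(x)=g_{0,z'}$, where $z'$ has $z$ as its first $D$ coordinates.

**An $\varepsilon$-solution names exactly the free vectors.** Suppose that $z$ is not free. A marked site in one of its groups has value at least $6\varepsilon y(z)+2\varepsilon\mathbf 1$. A point naming $z$ has value at most $6\varepsilon y(z)$, so it is excluded by (2).

Now let $z$ be free. By (1) and Proposition 5, some emitted $\hat x$ satisfies

$$f(\pi(\hat x))\ge6\varepsilon\,y(z)-\varepsilon\mathbf 1.\tag{7}$$

Write $\pi(\hat x)=g_{l,z'}$, and suppose that $l\ge1$. For $j\in J_l$, (7) gives $y(z')_j-y(z)_j\ge-1/2$, so this integer is nonnegative. By (6), the site belongs to a group of $z$, and $y(z')=y(z)$ on $J_l$. The site is therefore unmarked, and its components in $J_l$ equal $6\varepsilon y(z)_j-2\varepsilon$. This contradicts (7).

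Hence $l=0$, and (7) gives $y(z')\ge y(z)$. Since the sets $I_l$ cover $[D]$, (6) shows that $\hat x$ names $z$.

**There are many free vectors.** Their number has mean $2^{-k}M^D$. Each vector shares a group with at most $kM^{D-1}$ vectors, so the variance is at most $kM^{2D-1}$. By Chebyshev's inequality, there are at least $2^{-k-1}M^D$ free vectors with probability $1-O(1/M)$.

**A short computation finds few of them.** Put $s=2S+8$ and $q=sM^{n-d}$. Start the algorithm from a fixed state $\sigma$, and interrupt it just before its $(q+1)$-st evaluation. Let $X_\sigma$ be the set of points emitted. Call $\sigma$ *lucky* if $X_\sigma$ names more than $(3s)^\gamma$ vectors and all of them are free.

By Proposition 5, an evaluation at $x$ reveals at most whether $\pi(x)$ is marked. Condition on the sites probed in this way and on the answers. Then $X_\sigma$ is determined. The groups remain independent, since each answer concerns at most one group.

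Call a group *explored* if at least half of its sites have been probed. At most $2s$ groups are explored. An unexplored group is unmarked with conditional probability at most

$$\frac{1/2}{1/2+1/4}=\frac23.$$

If $X_\sigma$ names more than $(3s)^\gamma$ vectors, they determine more than $3s$ groups, of which more than $s$ are unexplored. So $\sigma$ is lucky with probability at most $(2/3)^s$. The probability that some state is lucky is at most $2^S(2/3)^s<1/20$.

**Conclusion.** There is therefore a set $Z$ for which the algorithm succeeds, no state is lucky, and at least $2^{-k-1}M^D$ vectors are free.

Cut this run into consecutive stretches of whole rounds. A stretch ends with the round containing its $(q+1)$-st evaluation, or when the algorithm halts. There are at most $T/q+1$ stretches. A stretch starting from $\sigma$ emits $X_\sigma$ and at most one more point, and it names only free vectors. Hence

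$$2^{-k-1}M^D\le(T/q+1)\big((3s)^\gamma+1\big),$$

that is, $T+q=\Omega(M^{n+D-d}/s^{\gamma-1})$.

If $s\le M^d$, then $q\le M^n=O(T)$ by Proposition 6, and the claim follows. If $s>M^d$, then $M^{n+D-d}/s^{\gamma-1}\le M^{n+D-\gamma d}\le M^n$, and the claim follows from Proposition 6 alone. □

### 5.3 Blocks of Conflicting Objectives

The simplest frame has four objectives: $y(z)=(z_1,-z_1,z_2,-z_2)$. The candidates form a square array, and each peak eliminates a row or a column. An algorithm that cannot remember the columns has to examine them again for row after row. The general case uses about $\sqrt m$ blocks of about $\sqrt m$ objectives.

**Theorem 2.** *Let $n\ge m\ge4$. Every randomized algorithm with $S$ bits has cost*

$$\Omega\Big(\varepsilon^{-n-\lfloor(\sqrt m-1)^2\rfloor}\big/S^{\lceil\sqrt m\rceil-1}\Big).$$

*Proof.* Put $\tau=\lceil2\sqrt m\rceil$, $k=\lfloor\tau/2\rfloor$ and $b=\lceil\tau/2\rceil$. Then

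$$2k\le\tau\le m\le\lfloor\tau^2/4\rfloor=kb.$$

So $[m]$ can be partitioned into blocks $J_1,\dots,J_k$ with sizes between $2$ and $b$. Let $D=m-k$, and partition $[D]$ into sets $I_l$ with $|I_l|=|J_l|-1$.

On the block $J_l$, let $y(z)$ consist of the coordinates $z_i$, $i\in I_l$, followed by minus their sum. This is a frame of exponent $k\le\lceil\sqrt m\rceil$, and

$$D-d\ \ge\ m-k-b+1=m+1-\lceil2\sqrt m\rceil=\lfloor(\sqrt m-1)^2\rfloor.$$

Proposition 7 gives the result. □

Let $\kappa$ be the infimum of the numbers $\alpha$ for which some randomized point-wise family has cost $O(\varepsilon^{-n-\alpha})$. Theorems 1 and 2, with Proposition 6, give the comparison announced in the introduction.

**Corollary 1.** *Let $n\ge m$. Then $\kappa=0$ for $m\le3$, and $\lfloor(\sqrt m-1)^2\rfloor\le\kappa\le(\sqrt m-1)^2$ for $m\ge4$. In particular, $\kappa>0$ if and only if $m\ge4$, and $\kappa=(\sqrt m-1)^2$ whenever $m$ is a square.*

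### 5.4 Polytopes and the Size of the Population

A different frame shows how much memory is needed to remove the penalty. As in Gale duality [6], it comes from the *affine dependencies* of points $p_1,\dots,p_m$. These are the vectors $\omega\in\mathbb R^m$ with $\sum_j\omega_j=0$ and $\sum_j\omega_jp_j=0$. The four vertices of a planar convex quadrilateral have exactly one nonzero dependency up to scaling, and its four entries are nonzero.

**Proposition 8.** *For every $m\ge4$ there is a three-dimensional polytope with $m$ rational vertices that has two adjacent triangular facets, and $m-4$ quadrilateral facets with linearly independent dependencies.*

*Proof.* Start with a tetrahedron. Given adjacent triangular facets $p_1p_2p_3$ and $p_1p_2p_4$, choose a rational point $p$ in the plane of the second. Take it close to the midpoint of $p_1p_2$, on the side opposite to $p_4$. Then $p$ lies beyond the facet $p_1p_2p_3$, and beneath every facet other than these two.

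Adding $p$ replaces the two triangles by the quadrilateral $p_1pp_2p_4$ and the adjacent triangles $p_1p_3p$ and $p_2p_3p$. All other facets and all vertices are preserved [6, Section 5.2]. The dependency of the new quadrilateral involves $p$, while the earlier ones do not. □

**Theorem 3.** *Let $n\ge m\ge6$. Every randomized algorithm with $S$ bits has cost*

$$\Omega\big(\varepsilon^{-n-1}/S^{1/(m-5)}\big).$$

*In particular, cost $\varepsilon^{-n}\log^{O(1)}(1/\varepsilon)$ requires $S\ge\varepsilon^{-(m-5)}/\log^{O(1)}(1/\varepsilon)$.*

*Proof.* Put $k=D=m-4$. Let $\omega^1,\dots,\omega^D\in\mathbb Z^m$ be the dependencies of the quadrilaterals in Proposition 8. Put $y(z)=\sum_lz_l\omega^l$ and $I_l=[D]\setminus\{l\}$. Let $J_l$ index the vertices outside the $l$-th quadrilateral.

We check (6). If $z$ vanishes on $I_l$, then $y(z)=z_l\omega^l$ vanishes on $J_l$. Conversely, let $\lambda$ be an affine function that is zero on the $l$-th quadrilateral and positive at the other vertices. Since $y(z)$ is an affine dependency,

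$$\sum_{j\in J_l}\lambda(p_j)\,y(z)_j=0.$$

So if $y(z)$ is nonnegative on $J_l$, it vanishes there, and it is a multiple of $\omega^l$. By linear independence, $z$ vanishes on $I_l$.

The Loomis-Whitney inequality [10] states that, for a finite set $Y\subset\mathbb Z^D$, the number $|Y|^{D-1}$ is at most the product of the sizes of the $D$ projections of $Y$ that omit one coordinate. Hence this frame has exponent $D/(D-1)$. As $d=D-1$, Proposition 7 gives the result. □

## 6 Conclusions and Perspectives

We have compared set-wise and point-wise search over the whole Lipschitz class, for $n\ge m$. With up to three objectives, a population improves the worst-case number of evaluations by at most logarithmic factors. With four or more, every point-wise algorithm pays a polynomial penalty, and randomization does not remove it. The exponent of the penalty is $m-2\sqrt m+O(1)$. For $m\ge6$, the memory needed to avoid it lies between $\varepsilon^{-(m-5)}$ and $\varepsilon^{-(m-1)}$, up to logarithms.

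These results have limits. The lower bounds rely on condition (2) and on outputs being final. A method that stores its candidates and filters them afterwards is set-wise in our sense. The test functions are degenerate, since many of their points tie in some objective, and we make no claim about generic smooth problems. The logarithmic factors in Theorem 1 are large, and we have not tested Algorithm 1 numerically.

Three questions remain open: the exact value of $\kappa$ for non-square $m\ge5$, the exact memory threshold, and the case of more objectives than variables.
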